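# A Short Proof of the Regret Bound for Spectral Clustering with Feature-based Pricing

Claude

*Autonomous unpublished manuscript*

Keskin, Li, and Sunar study a seller who clusters the features of $N$ customers over $T$ periods and learns a consumption model in each cluster. Their main theorem bounds the average regret by a multiple of $\log(dNT)/\sqrt{N\wedge T}$. We show that this theorem is false as stated, repair it, and give a short, self-contained proof of the same bound for all $N,T\ge2$. The first repair is an explicit condition tying the clusters to the similarity kernel. Under this condition, the bound holds for the original policy with the identity or exponential link. It holds for general links once the policy's three partial regressions are merged into one. The proof applies one elementary inequality to each of the four optimization problems that the policy solves.

*Key words:* spectral clustering, feature-based pricing, regret, quadratic growth, omitted variables.

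## 1. Introduction

### 1.1. Overview

Smart meters let a utility set prices using information that varies over time, over households, or over both. Keskin, Li, and Sunar (2021), henceforth KLS, propose a policy for this setting. It experiments with prices, groups the features by spectral clustering, fits a model to each group, and then prices according to the fit. Their main result, Theorem 2, states that its average regret satisfies

$$\Delta(N,T)\le \frac{C\,\bar{\mathcal K}\,\bar s\,\log(dNT)}{\sqrt{N\wedge T}}\qquad\text{for all }N,T\ge2. \tag{1}$$

Here $d$ is the feature dimension, $\bar s$ bounds the sparsity, $\bar{\mathcal K}$ bounds the number of clusters, and $C$ depends on the instance. All our references to KLS, including the counterexamples, concern the version of December 11, 2021. We have not examined the text of the journal version.

### 1.2. Motivation for Repairing the Statement

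We do not prove (1) in the generality in which it is stated, because it fails there for two separate reasons (Proposition 4).

First, KLS describe their clusters as based on similarity, but their formal conditions allow partitions that have nothing to do with the kernel. Assumption 1 supplies the missing link. It says that spectral clustering of the population is nondegenerate and separates the true clusters.

Second, their policy regresses consumption on each feature type separately. With a nonlinear link, this can cause a permanent bias even when there is one cluster and no noise. One joint regression removes the bias.

### 1.3. Main Contributions

**1.3.1. One inequality for four problems.** The eigenspace, the $k$-means centers, the regression coefficients, and the price each optimize a perturbed objective. In each case, moving a distance $\delta$ from the target costs at least $a\delta^2$, while a perturbation of size $\xi$ repays at most $C\xi(\delta+\xi)$. We then use

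$$a\delta^2\le C\xi(\delta+\xi)\quad\Longrightarrow\quad\delta\le C'\xi. \tag{2}$$

This replaces the spectral consistency theorems and the implicit function theorem used by KLS.

**1.3.2. Second moments in place of tail bounds.** Regret is an expectation, so it suffices to bound $\mathbb E\xi^2$. We need no matrix Chernoff bound and no exponential supermartingale. Beyond elementary probability and Hilbert space facts, we quote only the Vapnik–Chervonenkis inequality.

**1.3.3. Few points near the boundaries.** KLS pass from eigenvectors to labels through an unproved bound on the number of points near a threshold, their (B.17). We analyze the $k$-means step that the policy actually uses, and obtain the corresponding bound from the optimality of the centers alone (Lemma 2).

### 1.4. Related Literature

The model, the policy, and the three-term regret decomposition are due to KLS, whose argument is the only earlier one we know for (1). Bounding pricing regret by squared estimation error is standard (Broder and Rusmevichientong 2012, Ban and Keskin 2021). Inequality (2) is the usual stability argument under quadratic growth (Bonnans and Shapiro 2000). Our use of convexity for the lasso is also standard (Bühlmann and van de Geer 2011).

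The clustering algorithm is that of Ng et al. (2002). Its large-sample behavior is studied by von Luxburg et al. (2008) and Schiebinger et al. (2015). From Rosasco et al. (2010) we take the idea of viewing the empirical operator as an average in a Hilbert space. Our Lemma 1 is closest to a result of Zhao et al. (2023), who use Sobolev spaces and the Newton–Kantorovich theorem. We use instead the trace inequality of Vu and Lei (2013), which we reprove.

Our condition on $k$-means follows Pollard (1982). Levrard (2015) gives sufficient conditions for quadratic growth, and Radchenko (2008) studies a degenerate case. Lemma 2 quantifies the fact that the boundaries of optimal cells have probability zero (Graf and Luschgy 2000, Theorem 4.2). The special role of linear and exponential links under omitted covariates goes back to Gail et al. (1984).

Sections 2–4 describe the model and the policy, §5 states the results, and §6 concludes. Appendices A–C contain the whole proof, and Appendix D contains the examples.

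## 2. Problem Formulation

### 2.1. Model Elements

Customer $i\le N$ in period $t\le T$ has features $X_{it}=(X_{t,1},X_{i,2},X_{it,3})\in\mathbb R^d$. All the vectors $X_{t,1}$, $X_{i,2}$, $X_{it,3}$ are independent, and those of type $b$ have a compactly supported law $P_b$. Let $\mathcal X$ be the product of the three supports.

Each support is partitioned into at most $\bar{\mathcal K}_b$ sets of positive probability, on each of which the feature covariance is positive definite. The *clusters* are the products of these sets. We write $\mathcal C(x)$ for the cluster of $x$ and put $\bar{\mathcal K}=\bar{\mathcal K}_1\bar{\mathcal K}_2\bar{\mathcal K}_3$.

At a price $p_{it}\in\mathcal P=[p_{\min},p_{\max}]$, consumption is

$$D_{it}=g\big(\theta_{\mathcal C(X_{it})}^\top u_{it}\big)+\varepsilon_{it},\qquad u_{it}=(1,p_{it},X_{it}).$$

Each unknown vector $\theta_k=(\gamma_k,\beta_k,\alpha_{k,1},\alpha_{k,2},\alpha_{k,3})$ lies in a compact rectangle $\Theta$ and has at most $\bar s$ nonzero entries. The known link $g$ is $C^2$ with $g'>0$. Given the features and the test prices, the shocks are martingale differences with variance at most $\sigma_0^2$.

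Expected revenue is $R(p;\theta,x)=p\,g(\theta^\top(1,p,x))$. For each $k$ and $x\in\mathcal X$, the function $R(\cdot\,;\theta_k,x)$ has a unique maximizer. This maximizer is interior to $\mathcal P$, and the second derivative there is nonzero.

These are the conditions of KLS, with three points made explicit that their proof uses: $g'>0$, exogeneity of the features and test prices, and uniqueness of the optimal price.

### 2.2. Performance Metric and Conventions

The average regret is

$$\Delta(N,T)=\frac1{NT}\sum_{i,t}\mathbb E\Big[\max_{p\in\mathcal P}R(p;\theta_{\mathcal C(X_{it})},X_{it})-R(p_{it};\theta_{\mathcal C(X_{it})},X_{it})\Big].$$

We call the setting above *mixed* and put $n_t=N\wedge t$. If only type 3 is present, we call the setting *fully heterogeneous* and put $n_t=Nt$.

The positive constants $C$ and $a$ may change from line to line. Like the constants of KLS, they depend on the instance and on the tuning constants. They never depend on $N$, $T$, or a sample size.

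## 3. Preliminaries on Spectral Embeddings

Fix a feature type, with law $P$ on a compact set $\mathcal Z$, and let $K=\bar{\mathcal K}_b$. We take $K\ge2$, since otherwise there is nothing to cluster.

The Gaussian kernel $\psi(z,z')=\exp(-\|z-z'\|^2/\sigma^2)$ is positive definite. Hence $\psi(z,z')=\langle\phi(z),\phi(z')\rangle$ for a map $\phi$ into the unit sphere of a separable Hilbert space $H$. Let $\psi_0>0$ be the minimum of $\psi$ on $\mathcal Z^2$. For a probability measure $\mu$ on $\mathcal Z$, put

$$m_\mu=\int\phi\,d\mu,\qquad q_\mu(z)=\langle\phi(z),m_\mu\rangle\ge\psi_0,\qquad A_\mu=\int\frac{\phi\otimes\phi}{q_\mu}\,d\mu .$$

Define $B:H\to L^2(\mu)$ by $Bh=\langle\phi(\cdot),h\rangle/\sqrt{q_\mu}$. Then $B^*B=A_\mu$, while $J_\mu=BB^*$ is the integral operator with kernel $\psi(z,z')/\sqrt{q_\mu(z)q_\mu(z')}$. For $\mu=P$, this is the limit operator of KLS. For an empirical measure, it has the same nonzero eigenvalues and corresponding eigenvectors as $I-\mathcal L_n$, where $\mathcal L_n$ is the normalized Laplacian. Since $J_\mu$ is similar to an averaging operator, the eigenvalues of $A_\mu$ satisfy $1=\rho_1\ge\rho_2\ge\dots\ge0$.

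**DEFINITION 1.** Suppose $\rho_K>\rho_{K+1}$. A *frame* for $\mu$ is a linear map $U:\mathbb R^K\to H$ whose range is the span of the $K$ leading eigenvectors of $A_\mu$, and which satisfies $U^*A_\mu U=I$. The associated *embedding* is $F_\mu(z)=U^*\phi(z)/\|U^*\phi(z)\|$.

The columns of $BU$ form an orthonormal basis of the leading eigenspace of $J_\mu$, and normalization cancels the factor $1/\sqrt{q_\mu}$. So for an empirical measure, the points $F_\mu(z_j)$ are the normalized rows of the matrix of the first $K$ eigenvectors of $\mathcal L_n$. This holds up to one orthogonal map, which does not affect $k$-means.

Since $A_\mu m_\mu=m_\mu$, we have $m_\mu/\|m_\mu\|=Uw$ for a unit vector $w$. Therefore

$$\|U^*\phi(z)\|\ge\langle\phi(z),Uw\rangle\ge\psi_0. \tag{3}$$

Now let $Y=F_P(Z)$ with $Z\sim P$. For centers $c=(c_1,\dots,c_K)$, put $\ell(c,y)=\min_k\|y-c_k\|^2$ and $W(c)=\mathbb E\,\ell(c,Y)$. Let $c^*$ minimize $W$, with all centers in the unit ball. The $k$th *cell* is the set of $z$ for which $c_k^*$ is the center nearest to $F_P(z)$, with ties broken by index.

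**ASSUMPTION 1.** *For each feature type with $K=\bar{\mathcal K}_b\ge2$:*

*(i) The law $P$ has $\rho_K>\rho_{K+1}$.*

*(ii) For all centers in the unit ball, $W(c)-W(c^*)\ge a\min_\pi\max_k\|c_{\pi(k)}-c_k^*\|^2$, where $\pi$ ranges over permutations.*

*(iii) Up to null sets, the cells refine the true partition, and the feature covariance is positive definite on each cell.*

By compactness, (ii) holds if the minimizer is unique up to relabeling and has a positive definite Hessian. Part (ii) forces the centers to be distinct and the cells to have positive probability, since a redundant center could be moved at no cost. The covariance clause in (iii) is automatic when $\bar{\mathcal K}_b$ is the true number of sets, or when $P_b$ has a density.

Under Assumption 1, we take the products of cells as the clusters. Several of them may share a parameter, as the dummy clusters of KLS do.

## 4. The Clustering and Pricing Policy

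Fix $M\in\{2,\dots,T\}$, and let $\hat{\mathbb E}$ denote the average over $i\le N$ and $t\le M$.

**Step 1: Experimentation.** In periods $1,\dots,M$, charge independent prices that are uniform on $\mathcal P$.

**Step 2: Clustering.** For each type, embed its $M$, $N$, or $NM$ observations as in §3, and minimize the $k$-means criterion with $\bar{\mathcal K}_b$ centers. Let $\hat\chi_k$ indicate that the three labels of an observation place it in cluster $k$.

**Step 3: Estimation.** Let $G'=g$. The lasso quasi-likelihood regression on a subvector $v$ of $u$ in cluster $k$ minimizes

$$f(w)+\frac{\lambda}{NM}\|w\|_1,\qquad f(w)=\hat{\mathbb E}\big[\hat\chi_k\{G(w^\top v)-D\,w^\top v\}\big]. \tag{4}$$

There are two variants.

- The *parallel* policy is that of KLS. It regresses separately on $(1,X_1)$, $(1,X_2)$, and $(1,p,X_3)$, and collects the slopes. Its intercept is that of the third regression minus $\hat\alpha_{k,1}^\top\bar X_1+\hat\alpha_{k,2}^\top\bar X_2$, where $\bar X_b=\hat{\mathbb E}[\hat\chi_kX_b]/\hat{\mathbb E}[\hat\chi_k]$.
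- The *joint* policy regresses once, on $v=u$.

In both variants, $\hat\theta_k$ is the projection of the result onto $\Theta$.

**Step 4: Pricing.** In each period $t>M$, repeat the clustering with all features seen so far. If $X_{it}$ receives label $k$, charge a maximizer of $R(\cdot\,;\hat\theta_k,X_{it})$ over $\mathcal P$.

We allow any penalties $0\le\lambda\le C\sqrt{NM\log(dNM)}$, a range that contains all the choices of KLS. They write the price as a maximizer clipped to $\mathcal P$. This is the same price if their maximum is taken over $\mathcal P$, or if revenue is unimodal. A step that is undefined, for example because a cluster is empty, returns a fixed default value.

**REMARK 1.** As in Remark 1 of KLS, estimated labels are permuted to minimize the number of mismatches. A seller can instead match each new clustering to that of Step 2 by largest overlap. Appendix A shows that both theorems below also hold under this rule.

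## 5. Theoretical Analysis

We begin with the clustering of a single feature type.

**PROPOSITION 1. (MISCLASSIFICATION)** *Let Assumption 1(i)–(ii) hold, and cluster $n\ge2$ independent draws from $P$. Let $e$ be the fraction of draws whose label differs from their cell. Then*

$$\mathbb E e^2\le \frac{C\log n}{n},\qquad \mathbb P(\text{draw } j\text{ is mislabeled})\le C\sqrt{\frac{\log n}{n}}\quad\text{for every }j .$$

The first bound controls the contamination of the regressions, and the second controls the errors in Step 4. Assumption 1 is in force throughout §5.1 and §5.2.

### 5.1. A Single Regression and Fully Heterogeneous Features

Put $\omega=\bar s\log(dNM)/n_M$. For a random vector $V$ and a fixed vector $V_0$, write

$$V\approx V_0\quad\text{if}\quad\mathbb E\big[1\wedge\|V-V_0\|^2\big]\le C\omega .$$

By Markov's inequality, $V$ then leaves any fixed neighborhood of $V_0$ with probability at most $C\omega$. Hence $\approx$ is preserved by any map that is Lipschitz near $V_0$. Let $\mathbb E_k$ denote expectation over one observation from Step 1, conditional on its lying in cluster $k$.

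**PROPOSITION 2. (ERROR OF ONE REGRESSION)** *In either setting, let $v$ be a subvector of $u$. Suppose that $\vartheta$ has at most $\bar s+1$ nonzero entries and that*

$$\mathbb E_k\big[\{g(\vartheta^\top v)-g(\theta_k^\top u)\}\,v\big]=0. \tag{5}$$

*Then the minimizer $\hat\vartheta$ of (4) satisfies $\hat\vartheta\approx\vartheta$.*

Condition (5) is trivial for $v=u$ and $\vartheta=\theta_k$. This covers the fully heterogeneous setting, where the two policies coincide. In both theorems, a value of $M$ above $T$ is replaced by $T$.

**THEOREM 1. (REGRET WITH FULLY HETEROGENEOUS FEATURES)** *Let $M=\lceil\kappa\sqrt{T/N}\rceil\vee2$ with $\kappa\ge1$. For all $N,T\ge2$,*

$$\Delta(N,T)\le \frac{C\bar s\log(dNT)}{\sqrt{NT}}+\frac CT .$$

For $N\le T$, this is the bound in Theorem 1 of KLS. Their statement omits the term $C/T$, which cannot be dropped in general. When $T=2$, every price is random, so the regret does not vanish as $N\to\infty$.

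### 5.2. Features of Mixed Types

Proposition 2 also identifies the limits of the partial regressions. Let $S=\alpha_{k,1}^\top X_1+\alpha_{k,2}^\top X_2$ and $b_k=\log\mathbb E_ke^S-\mathbb E_kS$.

**PROPOSITION 3. (ESTIMATION WITH MIXED FEATURES)** *We have $\hat\theta_k\approx\theta_k$ under the joint policy, and also under the parallel policy if $g(z)=z$. If $g(z)=e^z+\mathrm{const}$, the parallel policy gives*

$$\hat\theta_k\approx\mathrm{Proj}_\Theta\big(\theta_k+(b_k,0,\dots,0)\big).$$

**THEOREM 2. (REGRET WITH MIXED FEATURES)** *Let $M=\lceil\kappa\sqrt T\rceil\vee2$ with $\kappa\ge1$. Then (1) holds for*

*(a) the parallel policy, if $g$ is the identity or the exponential function;*

*(b) the joint policy, for every link $g$ allowed in §2.1.*

### 5.3. Role of the Hypotheses

The last result shows that sufficiently tight clusters satisfy Assumption 1, and that neither repair can be omitted.

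**PROPOSITION 4. (AN EXAMPLE AND TWO COUNTEREXAMPLES)**

*(a) Fix distinct points $z_1,\dots,z_K$ and positive weights $\tau_k$ summing to one. Suppose that $P$ puts mass $\tau_k$ within distance $\epsilon$ of $z_k$. If $\epsilon$ is small enough, Assumption 1(i)–(ii) holds, and the cells are these $K$ groups.*

*(b) There is a noiseless instance with one cluster and $g(z)=e^z-1$ on which the parallel policy has $\liminf_{T\to\infty}\Delta(T,T)>0$.*

*(c) For every kernel bandwidth, there is an instance of §2.1 with $g(z)=z$ and $\bar{\mathcal K}=2$ on which both policies have $\liminf_{T\to\infty}\Delta(T,T)>0$.*

In (b) and (c), $M$ is as in Theorem 2.

## 6. Concluding Remarks

The bound (1) follows from quadratic growth of four objectives and mean-square bounds on their perturbations. Assumption 1(i) and (iii) correspond to steps in the argument of KLS, which treats the eigenvalues as simple and reads the true labels from the limiting eigenfunctions. Part (ii) is what we use to analyze $k$-means in place of thresholding. We do not claim that it is the weakest possible condition. We also make no claim about the parallel policy for links other than those in Proposition 3.

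## Appendix A: Proof of Proposition 1

Define the *margin* $\Gamma(y)$ as the difference between the two smallest values of $\|y-c_k^*\|^2$. For a probability measure $\mu$ on $\mathcal Z$, let

$$\eta(\mu)=\|m_\mu-m_P\|+\Big\|\int\frac{\phi\otimes\phi}{q_P}\,d(\mu-P)\Big\|_{\rm HS},$$

where HS denotes the Hilbert–Schmidt norm. We use two lemmas, which are proved after the proposition.

**LEMMA 1.** *Let $P$ have $\rho_K>\rho_{K+1}$. If $\eta(\mu)$ is small enough, then $\mu$ also has such a gap, and it has a frame for which $\sup_z\|F_\mu(z)-F_P(z)\|\le C\eta(\mu)$.*

**LEMMA 2.** *$\mathbb P(\Gamma(Y)\le r)\le Cr$ for all $r\ge0$.*

**Proof of Proposition 1.** Let $P_n$ be the empirical measure of $Z_1,\dots,Z_n$, and put $Y_j=F_P(Z_j)$.

*The sampling error.* The quantity $\eta(P_n)$ is the sum of the norms of two averages of independent, centered, bounded vectors in Hilbert spaces. Hence $\mathbb E\,\eta(P_n)^2\le C/n$.

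Let $\mathcal S$ be the class of unions of $K$ sets, each an intersection of at most $K$ open or closed half-spaces of $\mathbb R^K$, possibly trivial. Let $\zeta$ be the supremum over $\mathcal S$ of the absolute difference between the empirical and true probabilities for $Y$. Half-spaces have VC dimension $K+1$, so $\mathcal S$ picks out at most $s_n=(n+1)^{K^2(K+1)}$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5) states that $\mathbb P(\zeta>x)\le8s_ne^{-nx^2/32}$. Integrating this bound gives

$$\mathbb E\xi^2\le C\log n/n,\qquad\text{where }\xi=\eta(P_n)+\zeta. \tag{A.1}$$

Since $\{\Gamma>r\}\in\mathcal S$, Lemma 2 also gives

$$\tfrac1n\#\{j:\Gamma(Y_j)\le r\}\le Cr+\xi\qquad\text{for all }r\ge0. \tag{A.2}$$

*The centers.* Suppose $\xi\le\xi_0$ for a small constant $\xi_0$. By Lemma 1, the points $\hat Y_j=F_{P_n}(Z_j)$ that the policy clusters satisfy $\|\hat Y_j-Y_j\|\le C\xi$. Let $\hat c$ be their optimal centers, which we may take in the unit ball. Order these centers to minimize $\delta=\max_k\|\hat c_k-c^*_k\|$, and put $h=\ell(\hat c,\cdot)-\ell(c^*,\cdot)$. Optimality gives $\sum_jh(\hat Y_j)\le0$.

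On the unit ball, $|h|\le4\delta$. Every sublevel set of $h$ belongs to $\mathcal S$, because

$$\{h\le x\}=\bigcup_k\bigcap_l\big\{y:\|y-\hat c_k\|^2-\|y-c_l^*\|^2\le x\big\}.$$

Integrating over $x\in[-4\delta,4\delta]$ shows that $\frac1n\sum_jh(Y_j)$ is within $8\delta\xi$ of $W(\hat c)-W(c^*)$.

Replacing $Y_j$ by $\hat Y_j$, or $c^*$ by $\hat c$, or both, changes each squared distance by at most $C(\delta+\xi)$. Call $j$ *safe* if $\Gamma(Y_j)$ exceeds twice this amount. For a safe $j$, the nearest index $k$ is the same in all four cases, so

$$|h(Y_j)-h(\hat Y_j)|=2\big|\langle\hat c_k-c_k^*,\,Y_j-\hat Y_j\rangle\big|\le C\delta\xi .$$

For any other $j$, the difference is at most $C\xi$, because $h$ is 8-Lipschitz on the unit ball. By (A.2), these other indices form a fraction at most $C(\delta+\xi)$ of the sample. Assumption 1(ii) now yields

$$a\delta^2\le W(\hat c)-W(c^*)\le\frac1n\sum_jh(\hat Y_j)+C\xi(\delta+\xi)\le C\xi(\delta+\xi).$$

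By (2), $\delta\le C\xi$.

*The labels.* Safe points are labeled correctly, so

$$\text{every mislabeled index lies in }\mathcal I=\{j:\Gamma(Y_j)\le C\xi\},\quad\text{and}\quad|\mathcal I|/n\le C'\xi. \tag{A.3}$$

The empirical mass of each cell is at least its probability minus $\xi$. For small $\xi_0$, our ordering of the centers is therefore the one with the fewest mismatches. If $\xi>\xi_0$, then (A.3) holds trivially after enlarging the constants, since $\Gamma\le4$.

The bound on $\mathbb Ee^2$ follows from (A.1) and (A.3). Because $\xi$ is a symmetric function of the sample, $\mathbb P(j\in\mathcal I)=\mathbb E|\mathcal I|/n\le C\,\mathbb E\xi$. This gives the second bound. Q.E.D.

**Proof of Lemma 1.** Write $A=A_P$, $\hat A=A_\mu$, and $\eta=\eta(\mu)$. Since $|1/q_\mu-1/q_P|\le\eta/\psi_0^2$, we have $\|\hat A-A\|_{\rm HS}\le C\eta$. By the min–max principle, the gap persists for small $\eta$.

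Let $\Pi$ and $\hat\Pi$ project onto the leading $K$-dimensional eigenspaces of $A$ and $\hat A$. Both $\operatorname{tr}[\Pi(I-\hat\Pi)]$ and $\operatorname{tr}[(I-\Pi)\hat\Pi]$ equal $\frac12\|\Pi-\hat\Pi\|_{\rm HS}^2$. Hence

$$\operatorname{tr}[A(\Pi-\hat\Pi)]=\operatorname{tr}[A\Pi(I-\hat\Pi)]-\operatorname{tr}[A(I-\Pi)\hat\Pi]\ge\frac{\rho_K-\rho_{K+1}}2\,\|\Pi-\hat\Pi\|^2_{\rm HS}.$$

Exchanging the roles of the two operators gives $\operatorname{tr}[\hat A(\Pi-\hat\Pi)]\le0$. The left side above is thus at most $\|A-\hat A\|_{\rm HS}\|\Pi-\hat\Pi\|_{\rm HS}$, and so $\|\Pi-\hat\Pi\|_{\rm HS}\le C\eta$.

Let $U$ be the frame for $P$. The $K\times K$ matrix $Q=U^*\hat\Pi\hat A\hat\Pi U$ equals $I+O(\eta)$. Therefore $\hat\Pi UQ^{-1/2}$ is a frame for $\mu$ within $C\eta$ of $U$. By (3), normalization multiplies the error by at most $2/\psi_0$. Q.E.D.

**Proof of Lemma 2.** Translate all the centers by a vector $w$, keeping the assignment of points fixed. By optimality of $c^*$, the change in cost has no linear term, so it equals $\|w\|^2$.

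Fix $r>0$ and $k\ne l$. Let $E$ be the event that $Y$ is assigned to $l$ and $\|Y-c_k^*\|^2-\|Y-c_l^*\|^2\le r$. The translation $w=r(c_l^*-c_k^*)/\|c_l^*-c_k^*\|^2$ lowers this difference by $2r$. Reassigning $E$ to $k$ then saves at least $r\,\mathbb P(E)$. The cost cannot fall below $W(c^*)$, so

$$r\,\mathbb P(E)\le\|w\|^2=r^2/\|c_l^*-c_k^*\|^2 .$$

Sum over the pairs $(k,l)$. The case $r=0$ follows by taking a limit. Q.E.D.

**Proof of Remark 1.** Let $\xi$ and $\xi'$ belong to the samples of Step 2 and of period $t$. By (A.2) and (A.3), each of the two labelings is wrong on at most a fraction $C(\xi+\xi')$ of the first sample. Matching by overlap therefore aligns them correctly unless $\xi+\xi'$ exceeds a fixed constant. By (A.1), this has probability at most $C\log(NT)/n_M$, which the bounds in both theorems absorb. Q.E.D.

## Appendix B: Proofs of Results in §5.1

**Proof of Proposition 2.** Let $\chi_k$ indicate true membership of cluster $k$. We first show that, for every bounded vector-valued function $h$,

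$$\hat{\mathbb E}[\hat\chi_kh(u)]\approx\mathbb E[\chi_kh(u)]. \tag{B.1}$$

The average $\hat{\mathbb E}|\hat\chi_k-\chi_k|$ is at most the sum of the mislabeled fractions of the feature types. By Proposition 1, its mean square is at most $C\omega$, so we may replace $\hat\chi_k$ by $\chi_k$. Two terms of $\hat{\mathbb E}[\chi_kh(u)]$ are independent unless they share a customer or a period. In the fully heterogeneous setting, distinct terms are always independent. In either setting the dependent pairs form a fraction at most $2/n_M$ of all pairs. The variance is thus at most $2\sup\|h\|^2/n_M$, which proves (B.1).

The labels depend only on the features, so orthogonality of the shocks gives $\mathbb E\|\hat{\mathbb E}[\hat\chi_k\varepsilon v]\|^2\le C/(NM)$. Together with (B.1) and (5), this yields

$$\nabla f(\vartheta)=\hat{\mathbb E}\big[\hat\chi_k\{g(\vartheta^\top v)-D\}v\big]\approx0,\qquad\hat{\mathbb E}[\hat\chi_kvv^\top]\approx\Sigma:=\mathbb E[\chi_kvv^\top].$$

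A cluster is a product set. Within it, the price and the feature blocks are therefore independent, and each has positive definite covariance. So $\Sigma$ is positive definite, and $\hat{\mathbb E}[\hat\chi_kvv^\top]\succeq\Sigma/2$ outside an event of probability $C\omega$. Outside that event, $g'>0$ gives $\nabla^2f\succeq2aI$ on the unit ball around $\vartheta$.

Let $w$ be the point on the segment from $\vartheta$ to $\hat\vartheta$ at distance $\delta=1\wedge\|\hat\vartheta-\vartheta\|$ from $\vartheta$. By convexity, the objective (4) is no larger at $w$ than at $\vartheta$. (If (4) has no minimizer, a point with this property exists at distance $\delta=1$.) Since $\|\vartheta\|_1-\|w\|_1\le\sqrt{\bar s+1}\,\delta$, we obtain

$$a\delta^2\le\Big(\|\nabla f(\vartheta)\|+\frac{\lambda\sqrt{\bar s+1}}{NM}\Big)\delta .$$

The second term in parentheses is at most $C\sqrt\omega$. As $\delta\le1$ and $\nabla f(\vartheta)\approx0$, it follows that $\mathbb E\delta^2\le C\omega$. Q.E.D.

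**LEMMA 3.** *If $\hat p$ maximizes $R(\cdot\,;\theta,x)$ over $\mathcal P$, where $\theta\in\Theta$ and $x\in\mathcal X$, then its revenue loss under $\theta_k$ is at most $C\|\theta-\theta_k\|^2$.*

**Proof of Lemma 3.** Write $R=R(\cdot\,;\theta_k,x)$ and $\hat R=R(\cdot\,;\theta,x)$. The maximizer $p^*$ of $R$ is unique, and hence continuous in $x$. By Taylor's formula, $(R(p^*)-R(p))/(p-p^*)^2$ extends to a positive continuous function on the compact set $\mathcal P\times\mathcal X$. It is therefore at least some $a>0$.

Since $g$ is $C^2$, we have $|R'-\hat R'|\le C\|\theta-\theta_k\|$ on $\mathcal P$. With $\delta=|\hat p-p^*|$,

$$a\delta^2\le R(p^*)-R(\hat p)\le(R-\hat R)(p^*)-(R-\hat R)(\hat p)\le C\|\theta-\theta_k\|\,\delta .$$

Thus $\delta\le C\|\theta-\theta_k\|$. Substituting this on the right proves the claim. Q.E.D.

**Proof of Theorem 1.** We first work in either setting and suppose that $\hat\theta_k\approx\theta_k$ for all $k$. Since $\Theta$ is bounded, $\mathbb E\|\hat\theta_k-\theta_k\|^2\le C\omega$. The loss on any one sale is bounded. For $t>M$, Lemma 3 shows that it is at most

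$$C\,\mathbb I\{X_{it}\text{ is mislabeled in period }t\}+C\sum_k\|\hat\theta_k-\theta_k\|^2 .$$

Apply Proposition 1 to each feature type. The indicator then has expectation at most $C\sqrt{\log(NT)/n_t}$. Since $n_t\ge(t/T)\,n_T$, averaging over $i$ and $t$ gives

$$\Delta(N,T)\le C\Big(\frac MT+\sqrt{\frac{\log(NT)}{n_T}}+\frac{\bar s\log(dNM)}{n_M}\Big). \tag{B.2}$$

In the fully heterogeneous setting, Proposition 2 with $v=u$ gives $\hat\theta_k\approx\theta_k$. The choice of $M$ gives $n_M\ge\sqrt{NT}$ and $M/T\le\kappa/\sqrt{NT}+2/T$. Substitute these in (B.2). Q.E.D.

## Appendix C: Proofs of Results in §5.2

**Proof of Proposition 3.** For the joint policy, apply Proposition 2 with $v=u$.

For a partial regression on $v$, let $S_v$ be the part of $\theta_k^\top u$ that $v$ omits. Within cluster $k$, it is independent of $v$. For the links in question,

$$\mathbb E_k\,g(z+S_v)=g(z+s_v)\qquad\text{for all }z\in\mathbb R,$$

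where $s_v=\mathbb E_kS_v$ if $g(z)=z$, and $s_v=\log\mathbb E_ke^{S_v}$ if $g(z)=e^z+\mathrm{const}$. Hence (5) holds with the true slopes and the intercept $\gamma_k+s_v$, and Proposition 2 applies.

In the third regression, $S_v=S$. By (B.1), $\bar X_b\approx\mathbb E_kX_b$, so the correction to the intercept is $\approx\mathbb E_kS$. The corrected intercept is therefore $\approx\gamma_k$ for the identity link, and $\approx\gamma_k+b_k$ for the other links. Finally, projection onto $\Theta$ is Lipschitz. Q.E.D.

**Proof of Theorem 2.** For the joint policy, and for the parallel policy with the identity link, Proposition 3 gives $\hat\theta_k\approx\theta_k$. So (B.2) applies.

For $g(z)=e^z$, the price maximizes $pe^{\hat\beta_kp}$ and depends on no other coordinate of $\hat\theta_k$. Since $\Theta$ is a rectangle, Proposition 3 gives $\hat\beta_k\approx\beta_k$. We may replace the other coordinates by their true values without changing any price, so (B.2) applies again.

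Finally, $n_T=N\wedge T$, $n_M\ge\sqrt{N\wedge T}$, and $M/T\le C/\sqrt T$. Hence (B.2) implies (1). Q.E.D.

## Appendix D: Proofs of Results in §5.3

**Proof of Proposition 4.** (a) Let $P_0=\sum_k\tau_k\delta_{z_k}$, and let $\mathcal Z$ be a fixed ball containing all the supports. The Gaussian kernel matrix of distinct points is nonsingular. So $P_0$ has $\rho_K>0=\rho_{K+1}$, and the vectors $w_k=F_{P_0}(z_k)$ are orthonormal.

Apply Lemma 1 with $P_0$ as the base measure. Since $\phi$ is Lipschitz, $P$ has a gap, and $F_P$ maps the $k$th group to within $O(\epsilon)$ of $w_k$. Thus $W(w)=O(\epsilon^2)$, and every minimizer of $W$ has one center within $O(\epsilon)$ of each $w_k$.

For centers in a fixed small neighborhood of $w$, the points are assigned by group. There,

$$W(c)=W(c^*)+\sum_k\tau_k\|c_k-c_k^*\|^2,$$

where $c_k^*$ is the mean of $Y$ over the $k$th group. The minimizer is therefore unique up to relabeling, and compactness gives (ii).

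(b) Let the three features be scalars, each uniform on $\{-1,1\}$. Take $\bar{\mathcal K}=1$, $\mathcal P=[\frac12,1]$, and

$$D=e^{3-p+X_1}-1 .$$

Then $\theta_1=(3,-1,1,0,0)$ and $b_1=\log\cosh1>0$. Let $\Theta$ contain both $\theta_1$ and $\theta'=\theta_1+(b_1,0,0,0,0)$.

For $y\ge2$, the revenue $p(e^{y-p}-1)$ is unimodal. Its maximizer $p(y)$ solves $y=p-\log(1-p)$, lies in $(\frac12,1)$, and increases strictly with $y$. The second derivative there is $(p-2)e^{y-p}<0$. The instance thus meets all the conditions of KLS, and Assumption 1 is vacuous.

By Proposition 3, $\hat\theta_1\to\theta'$ in probability as $N=T\to\infty$. The price charged at $X_1=x$ tends to $p(3+x+b_1)$, whereas the optimal price is $p(3+x)$. Since $M/T\to0$, the regret has a positive limit.

(c) Let $X_1$ be uniform on $\{0,\epsilon,2\epsilon\}\cup\{1,1+\epsilon,1+2\epsilon\}$, with $\bar{\mathcal K}_1=2$. Let $X_2$ and $X_3$ be as in (b). Take $\mathcal P=[1,4]$, and choose $\Theta$ with $\beta<0$ throughout. Set $D=6-p$ on the cluster $\{0,2\epsilon,1+\epsilon\}$ and $D=4-p$ on its complement. The optimal prices along the two triples are $(3,2,3)$ and $(2,3,2)$.

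For small $\epsilon$, part (a) shows that the cells are the two triples. By Proposition 1, the label of each new observation is its triple with probability tending to one. The triples have different majority clusters, so this is true whether labels are matched to cells or to clusters.

Fix the estimates and the other two features. The price on each triple is then a clipped affine function of $X_1$, and so it is monotone. It must miss the optimal price by at least $\frac12$ at one point of each triple, which costs at least $\frac14$. For $t>M$, the feature $X_{t,1}$ is independent of the estimates and of the other features. Hence $\liminf_{T\to\infty}\Delta(T,T)\ge\frac1{12}$. Q.E.D.
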